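\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\maxmon}{\mathscr M}
\newcommand{\An}{\overline{A_n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Prescribed Limit Laws for Empirical Means \\ of Two-Valued Random Monotone Operators}
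\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong law of large numbers for random monotone operators assumes that both the empirical means and the Aumann mean are maximal. We study what remains of it when only the empirical means are maximal.

We show that, in infinite dimension, they can then converge in distribution to a prescribed random limit, even if the random operator takes only two values. Let $K$ be a nonzero closed subspace of infinite codimension in a separable Hilbert space, and let $L$ be any random maximal monotone operator over $K$ with $0\in L(0)$. Given a coin with irrational bias, we construct two operators whose empirical means are all maximal and converge in distribution to a random operator whose compression to $K$ is a given Yosida approximation of $L$. A single pair of operators produces all these laws along subsequences. The irrational bias, the infinite dimension, the Yosida smoothing and the condition $0\in L(0)$ cannot be dropped. As an application, we build least squares problems with a two-valued unbounded linear operator whose empirical minimizers have a nondegenerate limit law.
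\end{abstract}

\section{Introduction}

A random monotone operator is a random variable with values in the Polish space $\maxmon(H)$ of maximal monotone operators over a separable Hilbert space $H$~\cite{att79,bh16}. Salim~\cite{salim} proved that the empirical means $\An$ of i.i.d.\ copies of such an operator converge almost surely to its Aumann mean $\cA$. His theorem has two assumptions. The operators $\An$ must be maximal, so that the sequence lives in $\maxmon(H)$. The mean $\cA$ must also be maximal, a property called integrability. One may hope that integrability only serves to name the limit, and that without it $\An$ converges to some maximal extension of $\cA$, at least when the distribution has no tails. Salim also asks whether some distribution plays a universal role for random monotone operators, like that of the Gaussian on the real line.

For subdifferentials, epigraphical laws of large numbers do provide a limit without any sum rule~\cite{kw91}. Pischke~\cite{pischke} has extended Salim's theorem to a class of Hadamard spaces, still assuming integrability. The counterexamples of~\cite{tr25,ads26} concern uniform convergence of subdifferentials, and resolvents do converge in those examples. The closest earlier result known to us is deterministic. Fischer, Burgarth and Lonigro~\cite{fbl26} study self-adjoint Jacobi operators depending affinely on a coupling parameter, whose formal limit at zero coupling has a one-parameter family of self-adjoint extensions. They show that each extension is a strong resolvent limit along a suitable sequence of couplings.

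In this note, we show that without integrability a coin toss between two operators can produce a prescribed limit distribution, along the full sequence of sample sizes. The distribution may be any law on a homeomorphic copy of the set of all maximal monotone operators, linear or not, that have $0$ as a zero. Hence integrability cannot be replaced by moment or tail conditions, and no particular limit law is singled out in its absence. Compared with~\cite{fbl26}, the limits range over a space of nonlinear operators, and we control how often each of them is approached.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:res} states the theorems and shows why their restrictions are needed. The construction is carried out in Section~\ref{sec:proof}, and Section~\ref{sec:erm} draws a consequence for empirical risk minimization. Section~\ref{sec:ccl} concludes.

\section{Background}
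\label{sec:background}

\subsection{Maximal monotone operators}

Hilbert spaces are real and separable. We write $G(\sA)$ for the graph of an operator $\sA$ and $J_\sA=(I+\sA)^{-1}$ for its resolvent. We call $\sA$ linear if $G(\sA)$ is a linear subspace. The following facts can be found in~\cite{bc11}.
\begin{itemize}
\item A monotone operator is maximal if and only if $I+\sA$ is onto. The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps $H\to H$.
\item Adding a monotone Lipschitz map $H\to H$ preserves maximality.
\item If $\sA$ is maximal and $\alpha$-strongly monotone, then $\sA^{-1}$ is a monotone $1/\alpha$-Lipschitz map $H\to H$.
\end{itemize}
For $\gamma>0$, the Yosida approximation of $\sA\in\maxmon(H)$ is the map $\sA_\gamma$ with graph $\{(x+\gamma y,y):(x,y)\in G(\sA)\}$. We set $\maxmon_0(H):=\{\sA\in\maxmon(H):0\in\sA(0)\}$. The normal cone $N_{\{0\}}$ is the operator with graph $\{0\}\times H$.

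The space $\maxmon(H)$ carries the topology of R-convergence, that is, of pointwise convergence of resolvents. It is Polish~\cite{att79}, and $\maxmon_0(H)$ is closed. Resolvents are $1$-Lipschitz, and $z\mapsto(J_\sA z,z-J_\sA z)$ is a homeomorphism of $H$ onto $G(\sA)$. This gives the usual criterion:
\begin{equation}
\label{eq:crit}
\parbox{0.85\textwidth}{$\sA_n\to\sA$ if and only if every point of $G(\sA)$, or of a dense subset of $G(\sA)$, is the limit of a sequence of points of $G(\sA_n)$.}
\end{equation}

Let $K$ be a closed subspace of $H$, with orthogonal projection $P$. The map $PJ_\sA|_K$ is firmly nonexpansive, so it is the resolvent of an operator $\sA_K\in\maxmon(K)$. We call $\sA_K$ the \emph{compression} of $\sA$ to $K$. It depends continuously on $\sA$.

\subsection{Random monotone operators}

Throughout, $(\xi_k)$ are i.i.d.\ Bernoulli variables with parameter $p\in(0,1)$, and
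\[
p_n:=\frac1n\sum_{k=1}^n\xi_k,\qquad \eps_n:=p_n-p .
\]
A two-valued random monotone operator is a map $A:\{0,1\}\to\maxmon(H)$. Its Aumann mean and its empirical means are the pointwise sums
\[
\cA=(1-p)A(0)+pA(1),\qquad \An=\frac1n\sum_{k=1}^nA(\xi_k).
\]
Maximal monotone operators have convex values, so $\An=(1-p_n)A(0)+p_nA(1)$ when $0<p_n<1$. By~\cite[Theorem~1]{salim}, if $\cA$ is maximal and every $\An$ is a.s.\ maximal, then $\An\to\cA$ a.s. The classical theorems of probability that we invoke by name can be found in~\cite{feller,kallenberg}.

\section{Main result}
\label{sec:res}

In both theorems, $K\neq\{0\}$ is a closed subspace of infinite codimension in $H$, $\gamma>0$, and $p\in(0,1)$ is irrational.

\begin{theorem}[Prescribed limit law]
\label{th}
Let $L$ be a random element of $\maxmon_0(K)$, with an arbitrary law $\nu$. There exist $A:\{0,1\}\to\maxmon(H)$ and a map $\sL\mapsto\sL^\sharp$ from $\maxmon_0(K)$ to $\maxmon(H)$ with the following properties.
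\begin{enumerate}[(i)]
\item $A(0)$ and $A(1)$ are single-valued and have the same domain, a dense subspace of $H$. Their difference is linear and skew. For every $n$ and every outcome, $\An$ is maximal.
\item The map $\sL\mapsto\sL^\sharp$ is a homeomorphism onto its image. Each $\sL^\sharp$ extends $\cA$, and $(\sL^\sharp)_K=\sL_\gamma$.
\item $\An\to L^\sharp$ in distribution in $\maxmon(H)$. In particular, $(\An)_K\to L_\gamma$ in distribution.
\item Almost surely, $\sL^\sharp$ is a cluster point of $(\An)$ for every $\sL$ in the support of $\nu$.
\end{enumerate}
If $L$ is a.s.\ linear, then $A(0)$ and $A(1)$ can be chosen linear.
\end{theorem}

By (ii) and (iv), $(\An)$ diverges a.s.\ unless $\nu$ is a Dirac mass. Yet $\An(x)\to\cA(x)$ a.s.\ for every $x$ in the common dense domain, by the law of large numbers for a bounded random vector.

The second theorem is an analogue of Doeblin's universal laws~\cite[Section~XVII.9]{feller}. It requires no rescaling of the empirical means.

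\begin{theorem}[One pair of operators for all laws]
\label{th2}
There exist $A$ and $\sL\mapsto\sL^\sharp$ satisfying (i) and (ii) such that, for every random element $L$ of $\maxmon_0(K)$, the sequence $(\An)$ converges in distribution to $L^\sharp$ along some deterministic subsequence. Almost surely, every $\sL^\sharp$ is a cluster point of $(\An)$.
\end{theorem}

The next proposition accounts for the restrictions in these statements.

\begin{proposition}
\label{prop}
Let $H$ be any separable Hilbert space, $p\in(0,1)$ and $A:\{0,1\}\to\maxmon(H)$. Assume that every $\An$ is a.s.\ maximal.
\begin{enumerate}[(a)]
\item If $p$ is rational, then $\An\to\cA$ a.s.
\item If $H$ is finite dimensional, then $\An$ converges a.s.\ to a deterministic operator.
\item If $(\An)_K\to L'$ in distribution for some closed subspace $K$, then $\bP(L'=N_{\{0\}})\in\{0,1\}$. Moreover, at most one constant map is an atom of the law of $L'$.
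\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $np$ is an integer, then $\An=\cA$ with positive probability. So $\cA$ is maximal, and~\cite[Theorem~1]{salim} applies.

For the other two parts, let $D:=\dom A(0)\cap\dom A(1)$. This is the domain of $\An$ when $0<p_n<1$, so it is nonempty. Every $(m,v)\in G(\cA)$ can be written with $v=(1-p)v'+pv''$, where $v'\in A(0)(m)$ and $v''\in A(1)(m)$. Then $v_n:=(1-p_n)v'+p_nv''$ belongs to $\An(m)$, and $v_n\to v$ on the event $\{p_n\to p\}$. We work on this event.

(b) By~\cite[Theorem~12.41]{rw98}, the closure $\overline D$ is convex and its relative interior lies in $D$. Fix $z\in H$. The sequence $J_{\An}z$ is bounded, since $J_{\An}(m+v_n)=m$. Each of its cluster points $x$ satisfies
\[
x\in\overline D,\qquad \ps{z-x-v,x-m}\ge0\quad\text{for all }(m,v)\in G(\cA).
\]
It suffices to show that these deterministic conditions have at most one solution, because a pointwise limit of resolvents is a resolvent. Let $x,x'$ be two solutions, with midpoint $\bar x$. Averaging the two inequalities gives $\ps{z-\bar x-v,\bar x-m}\ge\|x-x'\|^2/4$. Take $m_0$ in the relative interior of $\overline D$ and $v_0\in\cA(m_0)$. For $\theta\in(0,1)$, the point $m=\bar x+\theta(m_0-\bar x)$ lies in $D$. For $v\in\cA(m)$, monotonicity gives $\ps{v,m_0-\bar x}\le\ps{v_0,m_0-\bar x}$. Hence
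\[
\|x-x'\|^2/4\le\theta\ps{v_0+\bar x-z,m_0-\bar x},
\]
and letting $\theta\to0$ yields $x=x'$.

(c) Let $Q=I-P$ and $(m,v)\in G(\cA)$. For $z\in K$, write $J_{\An}z=x+h$ with $x\in K$ and $h\perp K$. By monotonicity,
\[
\ps{x-Pm,z-x-Pv_n}\ge\ps{h-Qm,h+Qv_n}\ge-\|Q(m+v_n)\|^2/4 .
\]
Pass to the limit in distribution, for $z$ in a countable dense set. We obtain that, a.s.,
\[
\inf\{\ps{x-Pm,y-Pv}:(x,y)\in G(L')\}\ge-\|Q(m+v)\|^2/4 .
\]
If a constant map is an atom, this forces the constant to be $Pv$. If $N_{\{0\}}$ is an atom, it forces $Pm=0$ for every $m\in D$. In that case $(\An)_K=N_{\{0\}}$ whenever $0<p_n<1$, so $L'=N_{\{0\}}$ a.s.
\end{proof}

By (c), Theorem~\ref{th} becomes false if $L_\gamma$ is replaced by $L$: take $L$ uniform over $\{0,N_{\{0\}}\}$. It also becomes false without the condition $0\in L(0)$: take $L$ uniform over two constant maps, which are their own Yosida approximations.

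\section{Proof of the main result}
\label{sec:proof}

We shall obtain $\An=\sM+\eps_n\sT$ with $\sM$ monotone and $\sT$ skew. Informally, $\sM+\eps\sT$ is a chain of cells connected in series. All cells carry the same force $y\in K$, and their displacements $c_j$ add up to the visible variable $x\in K$. The $j$-th cell contains a nonlinear element $\Phi_j$, and it is nearly rigid unless $\eps$ lies in a window $E_j$. The windows accumulate at $0$, so the sampling error $\eps_n$ decides which element is seen.

Three classical ideas enter the construction. Series connections are described by parallel sums of operators~\cite{ad69}. Each cell couples a port to a multiplication operator, as in the Friedrichs model~\cite{fr48}. The limits $\sL^\sharp$ are maximal extensions indexed by monotone boundary conditions, in the spirit of~\cite{tro14}. No result from these papers is needed below.

\subsection{The cells}

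For $j\ge1$, let
\[
s_j:=e^{-j^{1/3}},\qquad g_j:=\frac{s_j-s_{j+1}}{j+1},\qquad E_j:=\{s\in\bR:s_{j+1}+g_j\le|s|\le s_j\},
\]
and let $E:=\bigcup_jE_j$. Each $E_j$ consists of two intervals of length $jg_j$. The sequence $(s_j)$ is convex and decreasing, so $(g_j)$ is decreasing. Hence $E_j$ is at distance at least $g_j$ from $0$ and from every other $E_k$. Set
\[
\beta:=1+8/\gamma,\qquad\tau_j:=\beta j^3/g_j,\qquad\kappa_j:=\sqrt{j\tau_j},\qquad m_j:=\kappa_j^2|E_j|=2\beta j^5 .
\]
Since $\tau_j\ge1$ and $m_j/\tau_j=2j^2g_j\le2js_j$, we have
\begin{equation}
\label{eq:sums}
\sum_jm_j=\infty,\qquad\sum_jm_js_j^2<\infty,\qquad\sum_j\frac{m_j}{\tau_j^2}<\infty,\qquad\sup_j\frac{m_j}{\tau_j}<\infty .
\end{equation}
For $\eps\in\bR$, define
\[
w_j(\eps):=\kappa_j^2\int_{E_j}\frac{ds}{1+\tau_j^2(\eps-s)^2}>0 .
\]

\begin{lemma}
\label{lem:window}
If $\eps\in E_j$, then $w_j(\eps)\ge j/3$. If $\dist(\eps,E_j)\ge g_j$, then $w_j(\eps)\le2/(\beta j^2)$. Consequently, $\sum_jw_j(\eps)<\infty$ for every $\eps$, and $\sum_jw_j(0)\le\gamma/2$.
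\end{lemma}

\begin{proof}
In the first case, $E_j$ contains an interval of length $g_j/2$ with endpoint $\eps$. Therefore $w_j(\eps)\ge j\arctan(\tau_jg_j/2)\ge j\arctan(1/2)\ge j/3$. In the second case, $w_j(\eps)\le2\kappa_j^2/(\tau_j^2g_j)=2/(\beta j^2)$. The second case occurs for all large $j$ if $\eps\ne0$, and for all $j$ if $\eps=0$.
\end{proof}

Let $W_j:=L^2(E_j;K\times K)$ and $W:=\bigoplus_jW_j=L^2(E;K\times K)$. Both $W$ and $K^\perp$ are separable and infinite dimensional, so we may identify $H$ with $K\times W$. For $(a,b)\in W_j$, set
\[
\ell_j(a,b):=\kappa_j\int_{E_j}a(s)\,ds\in K,\qquad S_j^\eps(a,b):=\tau_j(\eps-s)\,(b,-a)\in W_j .
\]
The operator $S_j^\eps$ is bounded and skew. The adjoint of $\ell_j$ maps $y$ to the constant function $(\kappa_jy,0)$.

\begin{lemma}
\label{lem:cell}
Let $\Phi_j:K\to K$ be monotone and Lipschitz, with $\Phi_j(0)=0$. For $\eps\in\bR$, $y\in K$ and $f=(f_i)_i\in W$, the equation
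\begin{equation}
\label{eq:cell}
u_j+S_j^\eps u_j+\ell_j^*\Phi_j(\ell_ju_j)=f_j+\ell_j^*y
\end{equation}
has a unique solution $u_j=u_j(\eps,y,f)\in W_j$, which is continuous in $(\eps,y)$. Put $c_j=c_j(\eps,y,f):=\ell_ju_j$ and $w=w_j(\eps)$. Then $y\mapsto c_j$ is monotone and $w$-Lipschitz, and
\begin{equation}
\label{eq:bounds}
\|c_j\|\le\sqrt w\,\|f_j\|+w\|y\|,\qquad\|u_j\|\le3\|f_j\|+\sqrt w\,\|y\| .
\end{equation}
If $f_j=0$, then $c_j$ is the unique solution of $\Phi_j(c_j)+c_j/w=y$, and $\|u_j\|^2=\|c_j\|^2/w$.
\end{lemma}

\begin{proof}
The map $S_j^\eps+\ell_j^*\Phi_j\ell_j$ is monotone and Lipschitz, and $S_j^\eps$ is norm continuous in $\eps$. This gives existence, uniqueness and continuity.

Let $R:=(I+S_j^\eps)^{-1}$ and $\sigma(s):=\tau_j(\eps-s)$. For $v\in K$, we have $R\ell_j^*v=\kappa_j(v,\sigma v)/(1+\sigma^2)$. Hence
\[
\ell_jR\ell_j^*v=wv,\qquad\|R\ell_j^*v\|^2=w\|v\|^2 .
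\]
The same formulas hold for $R^*=(I-S_j^\eps)^{-1}$, so $\|\ell_jR\|=\sqrt w$. With $v:=y-\Phi_j(c_j)$, equation~\eqref{eq:cell} reads $u_j=R(f_j+\ell_j^*v)$. Applying $\ell_j$ gives $c_j=\ell_jRf_j+wv$, that is,
\[
c_j=J_{w\Phi_j}(\ell_jRf_j+wy).
\]
This proves the claims on $y\mapsto c_j$ and the first bound in~\eqref{eq:bounds}. The second follows from $\|u_j\|\le\|f_j\|+\sqrt w\|v\|$ and $w\|v\|\le\|c_j\|+\sqrt w\|f_j\|$. If $f_j=0$, then $c_j=wv$ and $\|u_j\|^2=w\|v\|^2$.
\end{proof}

Fix a sequence $(\sL_j)$ in $\maxmon_0(K)$. It will be chosen in Section~\ref{sec:labels}, and is arbitrary until then. We define the maps $\Phi_j$ by induction:
\begin{equation}
\label{eq:phi}
\Theta_j(y):=\gamma y-\sum_{i<j}c_i(0,y,0),\qquad\Phi_j:=(\sL_j^{-1}+\Theta_j)^{-1}.
\end{equation}
By Lemmas~\ref{lem:window} and~\ref{lem:cell}, the sum in~\eqref{eq:phi} is $\gamma/2$-Lipschitz and vanishes at $0$. So $\Theta_j$ is $3\gamma/2$-Lipschitz and $\gamma/2$-strongly monotone. It follows that $\Phi_j:K\to K$ is monotone and $2/\gamma$-Lipschitz, with $\Phi_j(0)=0$, and the induction can continue. If all $\sL_j$ are linear, then so are all $\Phi_j$.

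By~\eqref{eq:bounds} and Lemma~\ref{lem:window}, we may define
\[
u(\eps,y,f):=(u_j(\eps,y,f))_j\in W,\qquad c(\eps,y,f):=\sum_jc_j(\eps,y,f)\in K .
\]
The map $y\mapsto u(\eps,y,f)$ is continuous, by dominated convergence. The map $y\mapsto c(\eps,y,f)$ is monotone and Lipschitz. The maps $\Theta_j$ converge pointwise to the monotone Lipschitz map
\[
\Theta(y):=\gamma y-c(0,y,0).
\]

\subsection{The two operators}

Let $\tau$ and $\kappa$ be the step functions on $E$ equal to $\tau_j$ and $\kappa_j$ on $E_j$. For $u=(a,b)\in W$, let $\Phi[u]$ be the step function equal to $\Phi_j(\ell_ju_j)$ on $E_j$. If $\tau a\in L^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\|\ell_ju_j\|\le\int_{E_j}\|\kappa a\|\,ds\le\frac{\sqrt{m_j}}{\tau_j}\,\|\tau a\|_{L^2(E_j)} .
\end{equation}
By~\eqref{eq:sums}, it follows that $\kappa a\in L^1$. It also follows that $\kappa\Phi[u]\in L^2$, because
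\[
\sum_jm_j\|\Phi_j(\ell_ju_j)\|^2\le\frac4{\gamma^2}\Big(\sup_j\frac{m_j}{\tau_j}\Big)^2\|\tau a\|_{L^2}^2 .
\]
Let $D$ be the subspace of all $X=(x,a,b)\in H$ such that
\[
\tau a\in L^2,\qquad x=\int_E\kappa a\,ds,\qquad\tau b-\kappa\omega\in L^2\ \text{ for some }\omega\in K .
\]
The vector $\omega$ is unique, since $\kappa\notin L^2$. For $X\in D$, with $u=(a,b)$, define
\[
\sT X:=(\omega,\ \tau b-\kappa\omega,\ -\tau a),\qquad\sM X:=(0,\ -s\tau b+\kappa\Phi[u],\ s\tau a).
\]
Both vectors belong to $H$. Indeed, $s\tau b=s(\tau b-\kappa\omega)+s\kappa\omega$, and $s\kappa\in L^2$ by~\eqref{eq:sums}. The $K$-component of $(\sM+\eps\sT)X$ is $\eps\omega$, and its $W_j$-component is
\begin{equation}
\label{eq:comp}
S_j^\eps u_j+\ell_j^*\big(\Phi_j(\ell_ju_j)-\eps\omega\big).
\end{equation}

\begin{lemma}
\label{lem:max}
The operator $\sT$ is linear and skew, $\sM$ is monotone, and $D$ is dense. For $\eps\ne0$, the operator $\sM+\eps\sT$ is maximal monotone, and its graph contains the pair
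\begin{equation}
\label{eq:pair}
\Big(\big(c(\eps,y,f),\,u(\eps,y,f)\big),\ \big(y,\,f-u(\eps,y,f)\big)\Big)
\end{equation}
for all $y\in K$ and $f\in W$.
\end{lemma}

\begin{proof}
For $X,X'\in D$, we have $\ps{\sT X,X}=\ps{\omega,x}-\int_E\ps{\omega,\kappa a}\,ds=0$ and
\[
\ps{\sM X-\sM X',X-X'}=\sum_j\ps{\Phi_j(\ell_ju_j)-\Phi_j(\ell_ju_j'),\ell_ju_j-\ell_ju_j'}\ge0 .
\]
So $\sM+\eps\sT$ is monotone for every real $\eps$.

Let $\eps\ne0$. Write $f=(f',f'')$, $u=u(\eps,y,f)=(a,b)$ and $\omega:=y/\eps$. The equations~\eqref{eq:cell} can be rearranged as
\begin{align*}
(\eps-s)\,\tau a&=b-f'',\\
(\eps-s)(\tau b-\kappa\omega)&=f'-a-\kappa\Phi[u]+s\kappa\omega .
\end{align*}
Outside finitely many windows, $|\eps-s|\ge|\eps|/2$. On those finitely many windows, $\tau$ and $\kappa$ are bounded. The first equation thus gives $\tau a\in L^2$, hence $\kappa\Phi[u]\in L^2$. The second then gives $\tau b-\kappa\omega\in L^2$. Therefore $(c(\eps,y,f),u)\in D$, and~\eqref{eq:comp} shows that the pair~\eqref{eq:pair} is in the graph.

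The two members of this pair add up to $(y+c(\eps,y,f),f)$. Since $c(\eps,\cdot,f)$ is monotone and Lipschitz, this sum ranges over all of $H$. This proves maximality. Finally, adding a vector of $D^\perp$ to a value of $\sM+\eps\sT$ preserves monotonicity. As this operator is maximal and single-valued, $D^\perp=\{0\}$.
\end{proof}

We now set
\[
A(0):=\sM-p\sT,\qquad A(1):=\sM+(1-p)\sT .
\]
Then $\cA=\sM$ and $\An=\sM+\eps_n\sT$. Since $p$ is irrational, $\eps_n$ never vanishes. Lemma~\ref{lem:max} therefore proves~(i).

\subsection{The limit operators}

For $\sL\in\maxmon_0(K)$, let $\sL^\sharp$ be the operator whose graph consists of the pairs
\begin{equation}
\label{eq:sharp}
\Big(\big(r+\Theta(y)+c(0,y,f),\,u(0,y,f)\big),\ \big(y,\,f-u(0,y,f)\big)\Big),
\end{equation}
where $(r,y)\in G(\sL)$ and $f\in W$.

\begin{lemma}
\label{lem:sharp}
The operator $\sL^\sharp$ is maximal monotone, and (ii) holds.
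\end{lemma}

\begin{proof}
Take two pairs $(X,Y)$ and $(X',Y')$ of the form~\eqref{eq:sharp}, with parameters $(r,y,f)$ and $(r',y',f')$. Abbreviate the corresponding values of $u$ and $c$ as $u,u',c,c'$. The maps $S_j^0+\ell_j^*\Phi_j\ell_j$ are monotone, so summing over $j$ in~\eqref{eq:cell} gives
\[
\ps{u-u',(f-u)-(f'-u')}\ge-\ps{c-c',y-y'} .
\]
Hence $\ps{X-X',Y-Y'}\ge\ps{r-r',y-y'}+\ps{\Theta(y)-\Theta(y'),y-y'}\ge0$. For every $(z,f)\in H$, the inclusion
\[
z\in y+\sL^{-1}(y)+\Theta(y)+c(0,y,f)
\]
has a solution $y$, because $\sL^{-1}+\Theta+c(0,\cdot,f)$ is maximal monotone. So $I+\sL^\sharp$ is onto, and $\sL^\sharp$ is maximal.

For $f=0$, the $K$-components of the pair~\eqref{eq:sharp} are $r+\gamma y$ and $y$. This shows that $(\sL^\sharp)_K=\sL_\gamma$. For $X=(x,u)\in D$, take $r=y=0$ and let $f$ be the $W$-component of $X+\sM X$. By~\eqref{eq:comp}, the pair~\eqref{eq:sharp} is then $(X,\sM X)$. So $\sL^\sharp$ extends $\sM=\cA$.

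The pair~\eqref{eq:sharp} is continuous in $(r,y)$, so $\sL\mapsto\sL^\sharp$ is continuous by~\eqref{eq:crit}. Conversely, $\sL^\sharp$ determines $\sL_\gamma$ continuously. By~\eqref{eq:crit} again, $\sL_\gamma$ determines $\sL$ continuously.
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $\delta_n\in E_{j_n}$ with $\delta_n\to0$, and assume that $\sL_{j_n}\to\sL$. Then $\sM+\delta_n\sT\to\sL^\sharp$.
\end{lemma}

\begin{proof}
Note that $j_n\to\infty$. By~\eqref{eq:crit}, it suffices to approximate the pairs~\eqref{eq:sharp} in which only finitely many $f_j$ are nonzero. These pairs are dense in $G(\sL^\sharp)$, because the sums of their two members are dense in $H$.

Choose $(r_n,y_n)\in G(\sL_{j_n})$ converging to $(r,y)$, and set
\[
e_n:=r_n+\Theta_{j_n}(y_n),\qquad\tilde y_n:=y_n+\frac{e_n}{w_{j_n}(\delta_n)} .
\]
The maps $\Theta_j$ are uniformly Lipschitz, so $e_n\to r+\Theta(y)$. Since $w_{j_n}(\delta_n)\ge j_n/3$, we have $\tilde y_n\to y$. Consider the pair~\eqref{eq:pair} with parameters $(\delta_n,\tilde y_n,f)$.

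We first treat the cell $j_n$. By~\eqref{eq:phi}, $\Phi_{j_n}(e_n)=y_n$. For large $n$ we have $f_{j_n}=0$, so the last statement of Lemma~\ref{lem:cell} gives
\[
c_{j_n}(\delta_n,\tilde y_n,f)=e_n,\qquad\|u_{j_n}(\delta_n,\tilde y_n,f)\|^2\le3\|e_n\|^2/j_n\longrightarrow0 .
\]

For every other cell, $w_j(\delta_n)\le2/j^2$ by Lemma~\ref{lem:window}. Thus~\eqref{eq:bounds} provides bounds on $\|c_j\|$ and $\|u_j\|^2$, for $j\ne j_n$, that are summable in $j$ and independent of $n$. For fixed $j$, both $c_j$ and $u_j$ are continuous in $(\eps,y)$. By dominated convergence,
\[
c(\delta_n,\tilde y_n,f)\to r+\Theta(y)+c(0,y,f),\qquad u(\delta_n,\tilde y_n,f)\to u(0,y,f).
\]
The pairs~\eqref{eq:pair} therefore converge to the pair~\eqref{eq:sharp}.
\end{proof}

\subsection{Choice of the operators $\sL_j$}
\label{sec:labels}

Let $N_n:=\{j\ge1:(\frac14\log n)^3\le j\le(\log n)^3\}$. Let $\widehat L_n$ be the random operator equal to $\sL_j$ if $\eps_n\in E_j$, and to the zero operator if $\eps_n\notin E$.

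\begin{lemma}
\label{lem:labels}
We have $\bP(\eps_n\in E)\to1$. Moreover, for any laws $(\rho_j)$ on $\maxmon_0(K)$, there is a deterministic sequence $(\sL_j)$ with the following property. If $n_k\to\infty$, if $\rho_j=\nu_k$ for all $j\in N_{n_k}$, and if $\nu_k\to\nu$ weakly, then the law of $\widehat L_{n_k}$ converges weakly to $\nu$. Each $\sL_j$ can be chosen in any given set of full $\rho_j$-measure.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants depending only on $p$. If $Z$ is a standard Gaussian variable, the density of $\log|Z|$ is at most $1$. The Berry--Esseen theorem therefore gives
\begin{equation}
\label{eq:be}
\bP(t\le|\eps_n|\le t')\le\log(t'/t)+Cn^{-1/2},\qquad0<t<t' .
\end{equation}
By the central limit theorem, $n^{-3/4}\le|\eps_n|\le n^{-1/3}$ with probability tending to $1$. For large $n$, this event implies that $s_{j+1}<|\eps_n|\le s_j$ for some $j\in N_n$. We also have
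\[
\log\frac{s_j}{s_{j+1}}\le\frac13j^{-2/3},\qquad\log\frac{s_{j+1}+g_j}{s_{j+1}}\le j^{-5/3}.
\]
By~\eqref{eq:be}, the probability that $s_{j+1}<|\eps_n|<s_{j+1}+g_j$ for some $j\in N_n$ is at most $\sum_{j\in N_n}(j^{-5/3}+Cn^{-1/2})$, which tends to $0$. Setting $q_{n,j}:=\bP(\eps_n\in E_j)$ and using~\eqref{eq:be} once more, we obtain
\begin{equation}
\label{eq:q}
\sum_{j\in N_n}q_{n,j}\to1,\qquad\max_{j\in N_n}q_{n,j}\le\frac C{(\log n)^2}.
\end{equation}
This proves the first claim.

Now draw the $\sL_j$ independently with laws $\rho_j$, on an auxiliary probability space. Let $\varphi:\maxmon_0(K)\to[-1,1]$ be continuous, and set
\[
\Delta_n(\varphi):=\sum_{j\in N_n}q_{n,j}\Big(\varphi(\sL_j)-\int\varphi\,d\rho_j\Big).
\]
By Hoeffding's inequality and~\eqref{eq:q}, the probability that $|\Delta_n(\varphi)|>t$ is at most $2\exp(-t^2(\log n)^2/C)$. This is summable in $n$ for each $t>0$, so $\Delta_n(\varphi)\to0$ a.s. Weak convergence on a Polish space is determined by countably many such functions $\varphi$. Fix a realization of $(\sL_j)$ for which $\Delta_n(\varphi)\to0$ for all of them, and which lies in the given sets of full measure. By~\eqref{eq:q},
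\[
\bE\,\varphi(\widehat L_{n_k})=\int\varphi\,d\nu_k+\Delta_{n_k}(\varphi)+o(1)\longrightarrow\int\varphi\,d\nu .\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorems~\ref{th} and~\ref{th2}}

Properties (i) and (ii) hold for every choice of $(\sL_j)$. Suppose that $\widehat L_n\to L$ in distribution along a subsequence. Along this subsequence, the triple $(\eps_n,\mathbf 1_E(\eps_n),\widehat L_n)$ converges in distribution to $(0,1,L)$. By Skorokhod's representation theorem, there are copies of these triples that converge a.s. Lemma~\ref{lem:limit} applies to almost every realization of the copies. Hence $\An=\sM+\eps_n\sT\to L^\sharp$ in distribution along the subsequence.

For Theorem~\ref{th}, apply Lemma~\ref{lem:labels} with $\rho_j=\nu$ for all $j$. This proves~(iii). If $L$ is a.s.\ linear, we choose all $\sL_j$ linear, and then $\sM$ is linear.

For Theorem~\ref{th2}, choose integers $n_k\to\infty$ such that the sets $N_{n_k}$ are pairwise disjoint. Choose laws $(\nu_k)$ on $\maxmon_0(K)$ such that every law is the weak limit of a subsequence, which is possible by separability. Take $\rho_j=\nu_k$ for $j\in N_{n_k}$, and any $\rho_j$ for the remaining indices. Lemma~\ref{lem:labels} then provides the required subsequences.

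It remains to treat the cluster points. Let $U\subset\maxmon(H)$ be open, and suppose that $\An\to L^\sharp$ in distribution along a subsequence, with $\bP(L^\sharp\in U)>0$. Then
\[
\bP(\An\in U\text{ for infinitely many }n)\ge\limsup_n\bP(\An\in U)>0 .
\]
The event on the left is invariant under finite permutations of $(\xi_k)$. By the Hewitt--Savage theorem, it has probability $1$. Letting $U$ run through a countable base proves (iv) and the last statement of Theorem~\ref{th2}. \qed

\section{Application to empirical risk minimization}
\label{sec:erm}

In~\cite[Section~5.2]{salim}, the law of large numbers is applied to regularized problems in finite dimension, including those with a penalty $R(\bE(\Lambda(\xi))x)$, where $\Lambda(\xi)$ is a random matrix. Cluster points of empirical primal--dual solutions then solve the expected problem. This conclusion does not extend to closed operators between Hilbert spaces, even when the loss and the penalty are squared norms.

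\begin{corollary}
\label{coro}
Let $p\in(0,1)$ be irrational, let $\eta\in(0,1)$, and let $\rho$ be any law on $[\eta,1]$. There exist Hilbert spaces $H_1,H_2$, a unit vector $e\in H_1$, a dense subspace $V\subset H_1$ and closed linear operators $\Lambda(0),\Lambda(1):V\to H_2$ with the following properties. Every empirical mean $\overline{\Lambda_n}:=\frac1n\sum_{k=1}^n\Lambda(\xi_k)$ is closed, and the problem
\begin{equation}
\label{eq:erm}
\min_{U\in V}\ \frac12\|U-e\|^2+\frac12\|\overline{\Lambda_n}U\|^2
\end{equation}
has a unique solution $U_n$. The sequence $(U_n)$ converges in distribution for the norm topology of $H_1$, and the limit law of $\ps{U_n,e}$ is $\rho$. If $\rho$ is not a Dirac mass, then $(U_n)$ a.s.\ has a cluster point that does not solve the expected problem, obtained by replacing $\overline{\Lambda_n}$ with $\bE\Lambda(\xi_1)$ in~\eqref{eq:erm}.
\end{corollary}

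\begin{proof}
Take $K=\bR$ and $\gamma=\eta/(1-\eta)$. The linear elements of $\maxmon_0(\bR)$ are the lines of slope $\lambda\in[0,\infty]$. For such a line $\sL$,
\[
J_{\sL_\gamma}(1)=\frac{1+\gamma\lambda}{1+(1+\gamma)\lambda},
\]
which is a homeomorphism from $[0,\infty]$ onto $[\eta,1]$. Choose a linear $L$ such that $J_{L_\gamma}(1)$ has law $\rho$, and apply the construction of Theorem~\ref{th}. Each $\Phi_j$ is then multiplication by a number $\phi_j\in[0,2/\gamma]$.

Let $H_1:=\bR\times L^2(E)$, $H_2:=L^2(E)\times\ell^2$ and $e:=(1,0)$. Define
\begin{gather*}
V:=\Big\{(x,a):\tau a\in L^2,\ x=\int_E\kappa a\,ds\Big\},\\
\Lambda^\eps(x,a):=\Big((\eps-s)\tau a,\ \Big(\sqrt{\phi_j}\int_{E_j}\kappa a\,ds\Big)_j\Big).
\end{gather*}
The space $V$ is dense, because it contains the projection of $D$ onto $H_1$. For $\eps\ne0$, it follows from~\eqref{eq:sums} and~\eqref{eq:cs} that the graph norm of $\Lambda^\eps$ is equivalent to $\|\tau a\|_{L^2}$. As $V$ is complete for this norm, $\Lambda^\eps$ is closed. Set $\Lambda(0):=\Lambda^{-p}$ and $\Lambda(1):=\Lambda^{1-p}$, so that $\overline{\Lambda_n}=\Lambda^{\eps_n}$.

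Let $(x,a,b):=J_{\An}(1,0,0)$ and $y:=1-x$. By~\eqref{eq:comp},
\[
b=(\eps_n-s)\tau a,\qquad a+(\eps_n-s)\tau b+\kappa\Phi[(a,b)]=\kappa y .
\]
Multiply the second equation by $a'$, where $U'=(x',a')\in V$, and integrate over $E$. With $U=(x,a)$, we obtain
\[
\ps{U-e,U'}+\ps{\overline{\Lambda_n}U,\overline{\Lambda_n}U'}=0 .
\]
So $U$ is the unique solution $U_n$ of the strictly convex problem~\eqref{eq:erm}. It is a continuous function of $\An$, and $\ps{U_n,e}=J_{(\An)_K}(1)$. The convergence statements now follow from Theorem~\ref{th}(iii). If $\rho$ is not a Dirac mass, then $(U_n)$ a.s.\ has at least two cluster points, by Theorem~\ref{th}(iv). The expected problem is strictly convex, so it has at most one solution.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

In infinite dimension, the integrability assumption of~\cite{salim} is needed for the existence of a deterministic limit, even for a random operator with two values. Without it, the empirical means can have any limit law on a homeomorphic copy of $\maxmon_0(K)$. Our results do not concern the fluctuations of $\An$ around a maximal mean. Also, the mean in Theorem~\ref{th} depends on the target law, and we leave open which limit laws can occur when the mean is prescribed.

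\end{document}
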